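\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{font=\textnormal}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the Nielsen--Rohde non-negativity criterion for SDDEs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Nielsen and Rohde: under their moment and stability assumptions, the stationary solution of a subordinator-driven stochastic delay differential equation (SDDE) is non-negative if the delay measure is non-negative away from the origin. The proof is one inequality for the negative part of the solution kernel. It needs neither Bernstein's theorem nor any series or approximation scheme. The same lines prove the multivariate theorem, in which the atom of the delay measure at the origin must also be non-negative off the diagonal. We further show that the argument admits certain signed delay measures, and that it can be applied to the solution itself instead of its kernel.
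\end{abstract}

\section{Introduction}
A stationary model for volatility, or for any other quantity which cannot change sign, is often obtained by feeding a subordinator $(L_t)_{t\in\R}$ into a linear equation. The Ornstein--Uhlenbeck model of Barndorff-Nielsen and Shephard \cite{BNS} is the basic example. Richer dependence is offered by continuous-time ARMA (CARMA) processes and by stochastic delay differential equations (SDDEs)
\begin{equation}\label{introSDDE}
\dd X_t=\int_{[0,\infty)}X_{t-s}\,\phi(\dd s)\,\dd t+\dd L_t,\qquad t\in\R,
\end{equation}
with a signed delay measure $\phi$. Under the moment and stability assumptions recalled in Section~\ref{secSDDE}, the stationary solution is $X_t=\int_{-\infty}^t g(t-u)\,\dd L_u$. The kernel $g$ is specified only through its Fourier transform, from which its sign cannot be read off. For CARMA processes, conditions ensuring $g\geq0$ are due to Ball \cite{Ball} and Tsai and Chan \cite{TC}; see Benth and Karbach \cite{BK} for cone-valued versions. For \eqref{introSDDE}, Nielsen and Rohde \cite[Theorem~2.7]{NR} proved that it is enough for $\phi$ to be non-negative on $(0,\infty)$, and they extended this to systems \cite[Theorem~4.1]{NR}.

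Their two theorems have different proofs. In dimension one, the Laplace transform of $g$ is shown to be completely monotone, by Fa\`a di Bruno's formula or by a theorem on reciprocals of Bernstein functions, and the sign of $g$ is then supplied by Bernstein's theorem \cite{Bernstein}. This is brief because the work is done by the quoted results. For systems, the delay measure is truncated near the origin, a compactness argument shows that stability survives, the truncated kernel is treated by induction over short intervals with the help of two lemmas, and the truncation is removed by Plancherel's theorem. A third route comes from the deterministic theory, where positive Volterra systems are characterized by sign conditions of the same kind \cite{IN,NSMN}. One passes to a renewal equation, solves it by successive approximation, proves that the non-negative iterates converge, and identifies their limit with $g$ by a uniqueness estimate; see \cite[Chapter~XI]{Feller} and \cite[Chapter~2]{GLS} for this method.

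In this note we observe that the uniqueness estimate alone proves both theorems, if it is applied to the negative part $g^-$ rather than to a difference of two solutions. For large $a>0$, the definition of $g$ can be rewritten as $g=e^{-a\,\cdot}+k*g$ with $k\geq0$. Hence
\begin{equation}\label{introKey}
g^-\leq k*g^-,\qquad\text{and so}\qquad \widehat{g^-}(x)\leq\widehat k(x)\,\widehat{g^-}(x),\quad x\geq0,
\end{equation}
where a hat denotes the Laplace transform. As $\widehat k(x)<1$ for large $x$, we get $g^-=0$. Nothing has to be constructed, complete monotonicity becomes a consequence instead of a tool, and the dimension plays no role.

The ingredients are classical, and what we contribute is their use here. Adding a multiple of the identity to obtain non-negative coefficients is standard for $M$-matrices, and it occurs in \cite[Lemma~5.2]{NR}. Bounding a negative part by itself is familiar from weak maximum principles and comparison theorems. A recent instance is the work of Guyon, Jeannin and Jourdain \cite{GJJ}, who apply Gr\"onwall's lemma to the negative part of a path-dependent volatility.

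Section~\ref{secSDDE} states the univariate theorem and a weaker hypothesis under which the proof still works, and Section~\ref{secCARMA} specializes this to CARMA processes. Section~\ref{secMulti} states the multivariate theorem, along with a version which does not involve the kernel. The proofs are collected in Section~\ref{secProofs}. The first of them establishes both theorems of Nielsen and Rohde and does not depend on the additional results.

\paragraph*{Preliminaries}
Signed measures are finite and live on $[0,\infty)$. We put $\C_+\coloneqq\{z\in\C:\operatorname{Re}z\geq0\}$. For a signed measure $\mu$ and an integrable function $f$ on $[0,\infty)$ we write
\[
\widehat\mu(z)\coloneqq\int_{[0,\infty)}e^{-zt}\,\mu(\dd t),\qquad
\widehat f(z)\coloneqq\int_0^\infty e^{-zt}f(t)\,\dd t,\qquad z\in\C_+.
\]
We use two facts about these transforms: they turn convolutions into products, and $f$ is determined almost everywhere by the values of $\widehat f$ on the imaginary axis.

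A subordinator $(L_t)_{t\in\R}$ is a two-sided L\'evy process whose coordinates are non-decreasing. If it is real-valued with finite mean and $f$ is integrable, then $\int_{-\infty}^tf(t-u)\,\dd L_u$ is a pathwise Lebesgue--Stieltjes integral, since
\begin{equation}\label{pathwise}
\E\int_{-\infty}^t|f(t-u)|\,\dd L_u=\E[L_1]\int_0^\infty|f(u)|\,\dd u<\infty.
\end{equation}
Applied to $f^-\coloneqq\max\{-f,0\}$, this identity shows that the integral is almost surely non-negative when $f\geq0$ almost everywhere.

For vectors and matrices, inequalities and negative parts are understood entrywise, while convolutions follow the rules of matrix multiplication. The identity matrix is $I$, and $\|A\|$ is the sum of the absolute values of the entries of $A$. Thus $\|AB\|\leq\|A\|\|B\|$, and $0\leq A\leq B$ implies $\|A\|\leq\|B\|$.

\section{Stochastic delay differential equations and the sign of their solutions}\label{secSDDE}
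Fix a real-valued subordinator $(L_t)_{t\in\R}$ and a signed measure $\phi$ such that
\begin{equation}\label{moments}
\E[L_1]<\infty\qquad\text{and}\qquad\int_{[0,\infty)}t^2\,|\phi|(\dd t)<\infty.
\end{equation}
By a solution of the SDDE we mean a measurable, stationary and integrable process $(X_t)_{t\in\R}$ which, for each $s<t$, satisfies
\begin{equation}\label{SDDE}
X_t-X_s=\int_s^t(\phi*X)(u)\,\dd u+L_t-L_s\qquad\text{almost surely,}
\end{equation}
where $(\phi*X)(u)\coloneqq\int_{[0,\infty)}\phi(\dd v)\,X_{u-v}$. Put
\[
h(z)\coloneqq z-\widehat\phi(z),\qquad z\in\C_+.
\]
The following existence result defines the objects that the main theorem is about, as it does in \cite{NR}. It makes no assumption and no assertion about signs. It is contained in \cite[Theorem~3.1, Example~4.2 and Proposition~5.1]{BNPR}.

\begin{theorem}[Basse-O'Connor, Nielsen, Pedersen and Rohde]\label{existence}
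Assume \eqref{moments} and that $h$ has no zeroes in $\C_+$. Then there is an integrable function $g$ on $[0,\infty)$ with
\begin{equation}\label{defg}
\widehat g(iy)=h(iy)^{-1},\qquad y\in\R,
\end{equation}
and, up to modification, the only solution of \eqref{SDDE} is
\begin{equation}\label{MA}
X_t=\int_{-\infty}^tg(t-u)\,\dd L_u,\qquad t\in\R.
\end{equation}
\end{theorem}

We can now state the main theorem of \cite{NR}, with all four of its conclusions.

\begin{theorem}[Nielsen and Rohde]\label{main}
Assume \eqref{moments}, that $h$ has no zeroes in $\C_+$, and that
\begin{equation}\label{sign}
\phi(B)\geq0\qquad\text{for every Borel set }B\subseteq(0,\infty).
\end{equation}
Then, with $g$ and $(X_t)_{t\in\R}$ as in \eqref{defg} and \eqref{MA}:
\begin{enumerate}[(i)]
\item\label{c1} There is a $t\in\R$ such that $X_t\geq0$ almost surely.
\item\label{c2} For every $t\in\R$, $X_t\geq0$ almost surely.
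\item\label{c3} $g\geq0$ almost everywhere.
\item\label{c4} The function $x\mapsto h(x)^{-1}$ is completely monotone:
\[
(-1)^n\frac{\dd^n}{\dd x^n}\,h(x)^{-1}\geq0,\qquad x>0,\ n=0,1,2,\dots
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{NR} the L\'evy measure of $(L_t)_{t\in\R}$ is taken to be non-zero, and \ref{c1}--\ref{c4} are first shown to be equivalent. We need neither that assumption nor the equivalence.
\end{remark}

The proof uses \eqref{sign} only to ensure that the function $k$ in \eqref{introKey} is non-negative. Assuming this directly gives more with no extra work.

\begin{corollary}\label{signed}
Assume \eqref{moments}, that $\phi([0,\infty))<0$, and that for some $a>0$,
\begin{equation}\label{weak}
a+\int_{[0,t]}e^{as}\,\phi(\dd s)\geq0\qquad\text{for all }t\geq0.
\end{equation}
Then $h$ has no zeroes in $\C_+$, and \ref{c1}--\ref{c4} of Theorem~\ref{main} hold.
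\end{corollary}

\begin{example}[Discrete delay]
Let $\phi=-\lambda\delta_0+\xi\delta_\tau$ with $\lambda\geq0$ and $\tau>0$, where $\delta_s$ is the unit mass at $s$. For $a=\lambda+1/\tau$, the left side of \eqref{weak} equals $1/\tau$ when $t<\tau$ and $1/\tau+\xi e^{1+\lambda\tau}$ when $t\geq\tau$. Hence the stationary solution exists and is non-negative whenever
\[
-\tau^{-1}e^{-1-\lambda\tau}\leq\xi<\lambda,
\]
whereas \eqref{sign} requires $\xi\geq0$. The lower bound is the classical non-oscillation threshold of the deterministic equation, and \eqref{weak} is a relative of the characteristic inequalities of oscillation theory \cite{GL}.
\end{example}

\section{The case of CARMA processes}\label{secCARMA}
Let $P$ and $Q$ be real monic polynomials of degrees $p$ and $p-1$ without zeroes in $\C_+$, and keep the assumption $\E[L_1]<\infty$. The associated causal and invertible CARMA($p,p-1$) process is the moving average \eqref{MA} whose kernel has transform $Q/P$. Polynomial division and partial fractions give
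\[
\frac{P(z)}{Q(z)}=z+\lambda-\widehat f(z),\qquad z\in\C_+,
\]
with $\lambda\in\R$ and an exponentially decaying function $f$. Thus $h=P/Q$ for the delay measure $\phi(\dd t)=-\lambda\delta_0(\dd t)+f(t)\,\dd t$, whose total mass is $-P(0)/Q(0)<0$. Corollary~\ref{signed} therefore reads as follows.

\begin{corollary}\label{carma}
The CARMA($p,p-1$) process above is non-negative if, for some $a>0$,
\begin{equation}\label{carmaCond}
a-\lambda+\int_0^te^{as}f(s)\,\dd s\geq0\qquad\text{for all }t\geq0.
\end{equation}
This holds in particular if $f\geq0$, which is the condition of \cite[Theorem~3.1]{NR}.
\end{corollary}

\begin{example}
Let $P(z)=(z-\alpha)(z-\beta)$ and $Q(z)=z-\gamma$, where $\alpha\leq\beta<0$ and $\gamma<0$. Then $\lambda=\gamma-\alpha-\beta$ and $f(t)=(\gamma-\alpha)(\beta-\gamma)e^{\gamma t}$, so $f\geq0$ only when $\alpha\leq\gamma\leq\beta$. For $a=-\alpha$, the left side of \eqref{carmaCond} is $(\beta-\gamma)e^{(\gamma-\alpha)t}$, and Corollary~\ref{carma} covers every $\gamma\leq\beta$. This is the known exact range \cite{TC}, so the gap pointed out in \cite[Example~3.3]{NR} does not arise for \eqref{weak}.
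\end{example}

\section{The multivariate setting}\label{secMulti}
Now let $d\geq1$ be arbitrary, let $(L_t)_{t\in\R}$ be an $\R^d$-valued subordinator, and let $\phi$ be a $d\times d$ matrix of signed measures. We read \eqref{moments} entrywise and \eqref{SDDE} as an equation for column vectors, and we put $h(z)\coloneqq zI-\widehat\phi(z)$. The results of \cite{BNPR} quoted in Theorem~\ref{existence} are proved in this generality: if \eqref{moments} holds and $\det h$ has no zeroes in $\C_+$, then \eqref{defg} defines an integrable function $g\colon[0,\infty)\to\R^{d\times d}$, and \eqref{MA} is the unique solution. The sign condition becomes
\begin{equation}\label{signMulti}
\phi(B)\geq0\ \text{ for every Borel set }B\subseteq(0,\infty),\qquad
\phi_{jl}(\{0\})\geq0\ \text{ for }j\neq l.
\end{equation}

\begin{theorem}\label{mainMulti}
Assume \eqref{moments}, that $\det h$ has no zeroes in $\C_+$, and that \eqref{signMulti} holds. Then \ref{c1}--\ref{c4} of Theorem~\ref{main} hold entrywise.
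\end{theorem}

\begin{remark}
For $d=1$ this is Theorem~\ref{main}. For $d\geq2$ it contains \cite[Theorem~4.1]{NR}, which concludes \ref{c2} from the first half of \eqref{signMulti} and the assumption that $-\phi(\{0\})$ is an $M$-matrix. Indeed, an $M$-matrix is of the form $\alpha I-A$ with $A\geq0$, which gives the second half.
\end{remark}

The inequality \eqref{introKey} has a counterpart for the process, with expectation in place of the Laplace transform. This gives a second proof of \ref{c2}, which does not use Theorem~\ref{existence} or the kernel, and which needs no independence of the noise increments.

\begin{theorem}\label{direct}
Let $\phi$ be a $d\times d$ matrix of signed measures satisfying \eqref{signMulti}, and assume that $\det h(x)\neq0$ for all real $x\geq0$. Let $(L_t)_{t\in\R}$ be any $\R^d$-valued process with c\`adl\`ag, entrywise non-decreasing paths. Then every measurable, stationary and integrable process satisfying \eqref{SDDE} has $X_t\geq0$ almost surely for each $t\in\R$.
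\end{theorem}

\section{Proofs}\label{secProofs}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{mainMulti}]
By the sign condition we can choose $a>0$ such that $\psi\coloneqq\phi+aI\delta_0\geq0$. Put $e_a(t)\coloneqq e^{-at}$ for $t\geq0$, and $k\coloneqq e_a*\psi$. Then $k$ is integrable and non-negative, and
\begin{equation}\label{factor}
\widehat k(z)=\frac{\widehat\psi(z)}{z+a},\qquad h(z)=(z+a)\bigl(I-\widehat k(z)\bigr),\qquad z\in\C_+.
\end{equation}
So \eqref{defg} says that $\widehat g=\widehat{e_a}I+\widehat k\,\widehat g$ on the imaginary axis, that is,
\begin{equation}\label{renewal}
g=e_aI+k*g\qquad\text{almost everywhere.}
\end{equation}
Since $e_a$ and $k$ are non-negative, this gives $-g\leq k*g^-$. The right side is non-negative, so $g^-\leq k*g^-$ almost everywhere. Integrating against $e^{-xt}\,\dd t$ and taking norms, we find
\[
\|\widehat{g^-}(x)\|\leq\|\widehat k(x)\|\,\|\widehat{g^-}(x)\|<\infty,\qquad x\geq0.
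\]
Choose $x$ so large that $\|\widehat k(x)\|<1$, as \eqref{factor} allows. Then $\widehat{g^-}(x)=0$, so $g^-=0$ almost everywhere. This is \ref{c3}.

Statements \ref{c1} and \ref{c2} follow from \eqref{MA} and \eqref{pathwise}. Finally, transforming \eqref{renewal} at $x>0$ and using \eqref{factor} gives $h(x)^{-1}=\widehat g(x)$, whence
\[
(-1)^n\frac{\dd^n}{\dd x^n}\,h(x)^{-1}=\int_0^\infty t^ne^{-xt}g(t)\,\dd t\geq0.
\]
This is \ref{c4}.
\end{proof}

The two remaining proofs concern only the additional results.

\begin{proof}[Proof of Corollary~\ref{signed}]
Define $\psi$ and $k$ as above, with $a$ taken from \eqref{weak}. Now $\psi$ may be signed, but $k$ is still integrable and \eqref{factor} still holds. Moreover, $e^{at}k(t)$ is the left side of \eqref{weak}, so $k\geq0$. Hence
\[
|\widehat k(z)|\leq\widehat k(0)=1+\phi([0,\infty))/a<1,\qquad z\in\C_+,
\]
and $h$ has no zeroes in $\C_+$ by \eqref{factor}. From \eqref{factor} onwards, the preceding proof applies unchanged.
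\end{proof}

\begin{proof}[Proof of Theorem~\ref{direct}]
Take $a$, $\psi$ and $k$ as in the first proof, so that $k\geq0$ and \eqref{factor} holds. We may replace $X_t$ by its modification $X_0+\int_0^t(\phi*X)(u)\,\dd u+L_t-L_0$, since by Fubini's theorem this changes $\phi*X$ only on a $\dd u\otimes\mathbb{P}$-null set. Then \eqref{SDDE} holds pathwise, and integration by parts gives $\dd(e^{au}X_u)=e^{au}(\psi*X)(u)\,\dd u+e^{au}\,\dd L_u$. Dropping the last term, which is non-negative, we get
\[
X_0\geq e^{as}X_s+\int_s^0e^{au}(\psi*X)(u)\,\dd u,\qquad s<0.
\]
As $\E\|X_u\|$ is finite and constant, the right side converges in $L^1(\mathbb{P})$ when $s\to-\infty$, and by Fubini's theorem its limit is $\int_0^\infty k(r)X_{-r}\,\dd r$. Consequently $X_0^-\leq\int_0^\infty k(r)X_{-r}^-\,\dd r$ almost surely. By stationarity, the vector $m\coloneqq\E[X_t^-]$ does not depend on $t$, and so
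\begin{equation}\label{mean}
m\leq\widehat k(0)\,m.
\end{equation}

It remains to deduce that $m=0$. Let $\mathbf 1$ be the row vector of ones. By \eqref{factor}, the row vector $w(x)\coloneqq\mathbf 1(I-\widehat k(x))^{-1}$ is defined and continuous for $x\geq0$, and it tends to $\mathbf 1$ as $x\to\infty$. Its smallest entry is never zero, because $w(x)\geq0$ implies $w(x)=\mathbf 1+w(x)\widehat k(x)\geq\mathbf 1$. By the intermediate value theorem, all entries of $w(0)$ are positive. Now \eqref{mean} gives
\[
\|m\|=\mathbf 1m=w(0)\bigl(I-\widehat k(0)\bigr)m\leq0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ball}
K.~Ball (1994). Completely monotonic rational functions and Hall's marriage theorem. \emph{J. Combin. Theory Ser. B} 61, 118--124.

\bibitem{BNS}
O.~E. Barndorff-Nielsen and N.~Shephard (2001). Non-Gaussian Ornstein--Uhlenbeck-based models and some of their uses in financial economics. \emph{J. R. Stat. Soc. Ser. B} 63, 167--241.

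\bibitem{BNPR}
A.~Basse-O'Connor, M.~S. Nielsen, J.~Pedersen and V.~Rohde (2019). Multivariate stochastic delay differential equations and CAR representations of CARMA processes. \emph{Stochastic Process. Appl.} 129, 4119--4143. Results are numbered as in arXiv:1801.04091.

\bibitem{BK}
F.~E. Benth and S.~Karbach (2022). Multivariate continuous-time autoregressive moving-average processes on cones. arXiv:2206.08782.

\bibitem{Bernstein}
S.~Bernstein (1929). Sur les fonctions absolument monotones. \emph{Acta Math.} 52, 1--66.

\bibitem{Feller}
W.~Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem{GLS}
G.~Gripenberg, S.-O. Londen and O.~Staffans (1990). \emph{Volterra Integral and Functional Equations}. Cambridge University Press.

\bibitem{GJJ}
J.~Guyon, T.~Jeannin and B.~Jourdain (2026). Positivity and boundedness of solutions to the Guyon--Lekeufack volatility model with general kernels. arXiv:2611.19604.

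\bibitem{GL}
I.~Gy\H{o}ri and G.~Ladas (1991). \emph{Oscillation Theory of Delay Differential Equations with Applications}. Clarendon Press.

\bibitem{IN}
A.~Ilchmann and P.~H.~A. Ngoc (2008). Stability of positive linear Volterra integro-differential systems with delays. Preprint M~08/21, Technische Universit\"at Ilmenau.

\bibitem{NSMN}
T.~Naito, J.~S. Shin, S.~Murakami and P.~H.~A. Ngoc (2007). Characterizations of positive linear Volterra integro-differential systems. \emph{Integral Equations Operator Theory} 58, 255--272.

\bibitem{NR}
M.~S. Nielsen and V.~Rohde (2020). On non-negative solutions of SDDEs with an application to CARMA processes. arXiv:2010.08284.

\bibitem{TC}
H.~Tsai and K.~S. Chan (2005). A note on non-negative continuous time processes. \emph{J. R. Stat. Soc. Ser. B} 67, 589--597.

\end{thebibliography}

\end{document}
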